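# Approximate and generic Nash equilibria of generalized games with quasianalytic linear constraints, without semicontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study generalized games in which each player faces, besides continuous convex constraints, finitely many linear equations whose coefficients depend on the rivals' strategies and may drop rank. The constraint multifunctions need then be neither upper nor lower semicontinuous, and the feasible set need not be closed. We assume a uniform Slater condition, and that the coefficients are analytic or belong to a quasianalytic Denjoy–Carleman class. For compact convex strategy sets in normed spaces and continuous quasiconcave utilities, we prove that ε-equilibria exist for every ε > 0. For concave C³ games with bounded strategy sets in separable Hilbert spaces, we prove that exact equilibria exist, and are odd in number, for generic linear terms and right-hand sides. The second result assumes a compactness condition on the gradients and that the coefficients depend on finitely many linear functionals; both are automatic in finite dimension. The coefficients are never perturbed. Both results fail in every Denjoy–Carleman class which is not quasianalytic.

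**Keywords** Generalized game · Nash equilibria · Semicontinuity · Quasianalytic classes · Resolution of singularities · Degree modulo 2

## 1 Introduction

Consider players $i\in I=\{1,\dots,N\}$, where player $i$ chooses a strategy in a nonempty subset $X_i$ of a real normed space $E_i$. We write $X$, $E$ for the products of these sets, and $X_{-i}$, $E_{-i}$ for the products over $j\ne i$. The multistrategy obtained from $x$ by replacing $x_i$ with $y$ is $(x_{-i},y)$. A *generalized game* gives each player a utility $p_i:X\to\mathbb R$ and a constraint multifunction $F_i:X_{-i}\to 2^{X_i}$.

For $\varepsilon\ge0$, we call $x\in X$ an *$\varepsilon$-equilibrium* if, for every $i\in I$,

$$\operatorname{dist}(x_i,F_i(x_{-i}))\le\varepsilon,\qquad p_i(x_{-i},y)\le p_i(x)+\varepsilon\quad\text{for all } y\in F_i(x_{-i}).$$

Both conditions refer to the true constraint set at the point $x_{-i}$ itself. Our multifunctions have closed values, so the $0$-equilibria are the generalized Nash equilibria. We simply call them *equilibria*.

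Debreu's theorem [9], in its usual form, requires each $F_i$ to be both upper and lower semicontinuous. Cubiotti [7] in finite dimension, and Cubiotti and Yao [8] in normed spaces, dispensed with upper semicontinuity. They kept lower semicontinuity and assumed that the *feasible set* $\{x\in X: x_i\in F_i(x_{-i})\text{ for all } i\}$ is closed; see [4,6] for later developments. Lower semicontinuity has been traded for a joint condition on utilities and constraints [23], or for regularity of a shared feasible set [18].

In [8], every value $F_i(x_{-i})$ has interior points relative to the affine hull of $X_i$. Its own affine hull therefore never moves. Yet a moving affine hull is one of the simplest causes of discontinuity. This paper treats that case. We consider the affine subspaces

$$L_i(x_{-i}):=\{v\in\mathbb R^{d_i}:\ A_i(x_{-i})v-a_i(x_{-i})\in\operatorname{range}B_i(x_{-i})\},\tag{1}$$

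where the matrices $A_i,B_i$ and the vector $a_i$ are defined on $E_{-i}$. *Nothing is assumed about the ranks.* A drop in the rank of $B_i$ can destroy upper semicontinuity, and a drop in the rank of $A_i$ can destroy lower semicontinuity. For example,

$$\{v\in\mathbb R^2:\ v_1\in s\mathbb R,\ sv_2=0\}$$

is the first coordinate axis for $s\neq0$ and the second one for $s=0$. With such a constraint both semicontinuities fail, and in general the feasible set is not closed.

We show that an existence theory survives, and we find the regularity of the coefficients on which it depends. Fix a positive logarithmically convex sequence $m=(m_k)_{k\ge0}$. The *Denjoy–Carleman class* $\mathcal C_m$ consists of the smooth functions $f$ on $\mathbb R^n$ which satisfy, on each compact set, an estimate

$$|D^\alpha f|\le C^{|\alpha|+1}\,\alpha!\,m_{|\alpha|}\qquad\text{for all multi-indices }\alpha .$$

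A map on a normed space is *of class $\mathcal C_m$* if its components are so on every finite-dimensional subspace. The class is *quasianalytic*, that is, no nonzero member has a vanishing Taylor series at a point, if and only if

$$\sum_{k\ge0}\frac{m_k}{(k+1)m_{k+1}}=\infty.\tag{DC}$$

The choice $m_k\equiv1$ gives the real-analytic functions. The Gevrey classes $m_k=(k!)^\sigma$, $\sigma>0$, violate (DC).

Our first result needs no differentiability of the utilities.

**Theorem 1.1** *Assume* (DC). *For each $i\in I$, let $T_i:E_i\to\mathbb R^{d_i}$ be linear and continuous, and suppose that:*

(i) *$X_i$ is a nonempty compact convex subset of the normed space $E_i$;*

(ii) *$p_i$ is continuous on $X$ and quasiconcave in $x_i$;*

(iii) *$G_i:X_{-i}\to2^{X_i}$ is upper and lower semicontinuous, with nonempty closed convex values;*

(iv) *$A_i,B_i,a_i$ are of class $\mathcal C_m$;*

(v) *there is $\rho>0$ such that, for every $x_{-i}\in X_{-i}$, the set $T_i(G_i(x_{-i}))$ contains a closed ball of radius $\rho$ centred at a point of $L_i(x_{-i})$.*

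*Then the game with the constraints*

$$F_i(x_{-i})=\{y\in G_i(x_{-i}):\ T_iy\in L_i(x_{-i})\}$$

*has an $\varepsilon$-equilibrium for every $\varepsilon>0$.*

Exact equilibria may fail to exist (Sect. 6). The second result shows that for smooth games this failure is exceptional.

Let each $E_i$ be a separable Hilbert space, and let $X_i\subseteq E_i$ be closed, bounded and convex. Let $p_i:E\to\mathbb R$ and $g_i=(g_{ik})_k:E\to\mathbb R^{q_i}$ be given, and let $T_i:E_i\to\mathbb R^{d_i}$ be linear, continuous and onto. For a parameter

$$\theta=(c_i,\omega_i,b_i)_{i\in I}\in Y:=\prod_{i\in I}\big(E_i\times\mathbb R^{d_i}\times\mathbb R^{q_i}\big),$$

let $\mathcal G(\theta)$ be the game with utilities $p_i(x)+\langle c_i,x_i\rangle$ and constraints

$$F_i^\theta(x_{-i})=\{y\in E_i:\ g_i(x_{-i},y)\le b_i,\ \ T_iy-\omega_i\in L_i(x_{-i})\}.$$

We call $\theta$ *admissible* if there is $\rho>0$ such that the following hold for all $i\in I$ and $x_{-i}\in X_{-i}$:

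(A1) some $u\in E_i$ satisfies $T_iu-\omega_i\in L_i(x_{-i})$ and $g_{ik}(x_{-i},u)\le b_{ik}-\rho$ for all $k$;

(A2) if $g_{ik}(x_{-i},y)\le b_{ik}+\rho$ for all $k$, then $X_i$ contains the closed ball of centre $y$ and radius $\rho$.

Thus (A1) is a uniform Slater condition, and (A2) says that the inequalities confine the player to the interior of $X_i$. Let $\Theta$ be the set of admissible parameters. A subset of a Hilbert space is called *negligible* if it is meagre and, when the space is finite-dimensional, also Lebesgue null.

**Theorem 1.2** *In this setting assume* (DC), *and suppose that for each $i\in I$:*

(i) *$p_i$ and $g_i$ are of class $C^3$, $p_i$ is concave in $x_i$, and each $g_{ik}$ is convex in $x_i$;*

(ii) *$A_i,B_i,a_i$ are of class $\mathcal C_m$ and depend only on finitely many continuous linear functionals of $x_{-i}$;*

(iii) *for some $\alpha_i>0$ and $\beta_{ik}\ge0$, the maps*

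$$x\mapsto\nabla_ip_i(x)+\alpha_ix_i,\qquad x\mapsto\nabla_ig_{ik}(x)-\beta_{ik}x_i$$

*send bounded sets to relatively compact sets, where $\nabla_i$ is the gradient in $x_i$.*

*Then $\Theta$ is open, and there is a relatively closed negligible set $\Sigma\subseteq\Theta$ such that $\mathcal G(\theta)$ has an equilibrium for every $\theta\in\Theta\setminus\Sigma$. Moreover, for all $\theta\in\Theta$ outside a negligible set, the number of equilibria of $\mathcal G(\theta)$ is finite and odd.*

In finite dimension, (iii) and the last part of (ii) hold automatically. In particular, a finite-dimensional concave game with polynomial data has an equilibrium for almost every admissible $\theta$, however degenerate its equations are.

The third result shows that the regularity assumption is sharp.

**Theorem 1.3** *If* (DC) *fails, then the conclusions of Theorems 1.1 and 1.2 both fail. There are counterexamples satisfying all the other assumptions, with two players, $E_1=E_2=\mathbb R$, quadratic utilities and lower semicontinuous constraints.*

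The closest earlier work comes from the theory of incomplete markets. Hart [15] found that a drop in the rank of a payoff matrix can rule out equilibrium. Duffie and Shafer [12] proved generic existence in that model by treating the span of the matrix as an additional unknown and using degree modulo 2; see also [17]. We borrow this idea. Their main theorem perturbs the matrix. For a fixed matrix they obtained partial results, and Bottazzi [3] imposed a transversality condition. For generalized games, [11,19] describe or count equilibria when all the defining functions are in general position.

Here the matrices are neither perturbed nor assumed to be transversal. Instead, we resolve the singularities of the map $x\mapsto (L_i(x_{-i}))_i$. That analytic sets are cycles modulo 2, the fact underlying this approach, goes back to Borel and Haefliger [2]. The perturbations in Theorem 1.2 are the usual ones of nonlinear programming [22], and the oddness statement is in the tradition of [14].

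Section 2 collects the tools. The three theorems are proved in Sects. 3, 4 and 5, and Sect. 6 discusses their assumptions.

## 2 Preliminaries

Manifolds are Hausdorff and second countable, but not necessarily connected or orientable. The class $\mathcal C_m$ is an algebra and is stable under affine changes of variables [1, Sects. 2 and 4].

Assume (DC), and let $\delta\in\mathcal C_m$ be a nonzero function on $\mathbb R^n$. At each zero of $\delta$ some derivative does not vanish. Hence

$$\delta^{-1}(0)\subseteq\bigcup_\alpha\{D^\alpha\delta=0,\ \nabla D^\alpha\delta\ne0\},\tag{2}$$

which is a countable union of smooth hypersurfaces. In particular, a product of nonzero members of $\mathcal C_m$ is nonzero.

The *code* of a nonempty affine subspace $L\subseteq\mathbb R^d$ is the pair $(P,z)$, where $P$ is the orthogonal projector onto $(L-L)^\perp$ and $z$ is the point of $L$ of least norm. Thus $L=\{v:Pv=z\}$. The codes form the closed set

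$$\mathbb A_d=\{(P,z):\ P=P^{\mathsf T}=P^2,\ Pz=z\}.$$

**Proposition 2.1** *Assume* (DC). *Let $L_1(s),\dots,L_N(s)$ be given as in* (1) *by data of class $\mathcal C_m$ in $s\in\mathbb R^n$. Let $\Omega$ be the set of points at which they are all nonempty, and let $\lambda(s)$, $s\in\Omega$, be the list of their codes. Then there are finitely many scalar functions $\delta_j$ and vector functions $Q_j$, of class $\mathcal C_m$ on $\mathbb R^n$, such that:*

(a) *for each $s\in\Omega$ there is $j$ with $\delta_j(s)\ne0$ and $\lambda(s)=Q_j(s)/\delta_j(s)$;*

(b) *$\delta_0\not\equiv0$, and $\lambda(s)=Q_0(s)/\delta_0(s)$ whenever $s\in\Omega$ and $\delta_0(s)\ne0$.*

*Proof* Since denominators can be multiplied, it suffices to treat one subspace, with data $A,B,a$.

For a matrix $C$, let $e_r(C)$ be the sum of the squares of its minors of order $r$, with $e_0=1$. This is the $r$-th elementary symmetric function of the eigenvalues of $CC^{\mathsf T}$. Put

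$$J_r(C):=C^{\mathsf T}\sum_{j=1}^r e_{r-j}(C)\,(-CC^{\mathsf T})^{j-1}.$$

If $C$ has rank $r$, then $e_r(C)\neq0$ and the Moore–Penrose inverse of $C$ is $J_r(C)/e_r(C)$. This is Decell's formula [10]. It follows from the singular value decomposition, because $\sum_{j=0}^re_{r-j}(C)(-\sigma)^j=0$ for every nonzero eigenvalue $\sigma$ of $CC^{\mathsf T}$.

Put $R_r:=e_r(B)\,\mathrm{Id}-BJ_r(B)$. Where $B$ has rank $r$, this is a nonzero multiple of the projector onto $(\operatorname{range}B)^\perp$, so $L=\{v:R_rAv=R_ra\}$. If in addition $R_rA$ has rank $r'$ and $L\neq\emptyset$, then the code of $L$ is

$$\frac{\big(J_{r'}(R_rA)\,R_rA,\ \ J_{r'}(R_rA)\,R_ra\big)}{e_{r'}(R_rA)}.$$

Multiply the numerator and the denominator by $e_r(B)$. As $(r,r')$ varies, the resulting pairs give (a).

For (b), let $r$ be the maximal rank of $B$ on $\mathbb R^n$, and let $r'$ be the maximal rank of $R_rA$. Then $\delta_0=e_r(B)\,e_{r'}(R_rA)$ is not identically zero, and both ranks are maximal wherever $\delta_0\ne0$. □

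We use the following version of Hironaka's theorem [16], due to Bierstone and Milman [1, Theorem 5.9]. By [1, Sect. 4], under (DC) the class $\mathcal C_m$ is contained in a quasianalytic class $\mathcal C$ to which it applies.

*Given a nonzero ideal generated by finitely many functions of class $\mathcal C$ on $\mathbb R^n$, and a compact set, there are a neighbourhood of that set and a finite composition of blowings-up over it, with smooth centres, such that the pull-back of the ideal is locally generated by a monomial in suitable coordinates. The exceptional set is a finite union of smooth hypersurfaces.*

**Proposition 2.2** *Assume* (DC). *Let $U\subseteq\mathbb R^n$, $n\geq1$, be nonempty, bounded and open, and let $\lambda:U\to\mathbb R^k$ be bounded. Suppose that $\lambda=Q/\delta$ on $U\setminus\delta^{-1}(0)$, where $Q$ and $\delta\not\equiv0$ are of class $\mathcal C_m$ on $\mathbb R^n$. Then there are a smooth $n$-manifold $M$, a proper smooth surjection $\pi:M\to U$, a smooth map $\tilde\lambda:M\to\mathbb R^k$ and a closed set $D\subseteq M$ such that:*

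(a) *$D$ is covered by countably many smooth hypersurfaces, the set $Z:=\pi(D)$ is null and closed in $U$, and $\pi^{-1}(Z)=D$;*

(b) *$\pi$ maps $M\setminus D$ diffeomorphically onto $U\setminus Z$, and $\tilde\lambda=\lambda\circ\pi$ on $M\setminus D$.*

*Proof* Apply the quoted theorem to $\overline U$ and to the ideal generated by $\delta$ and the components of $Q$. Let $\pi:M\to U$ be the part of the resulting map lying over $U$. It is proper and onto, as is every blowing-up.

Let $D$ be the union of the exceptional set and the zero set of $\delta\circ\pi$. At a point outside the exceptional set, $\pi$ is a local diffeomorphism and the fibre through that point is a singleton. Together with (2) and properness, this gives (a) and the first part of (b). In particular, $M\setminus D$ is dense.

Near any point of $M$, let $h$ be a monomial generating the pulled-back ideal. Then $\delta\circ\pi=h\delta'$ and $Q\circ\pi=hQ'$, where $\delta'$ and $Q'$ are smooth and have no common zero. Since $\lambda$ is bounded, $|Q'|\le \mathrm{const}\cdot|\delta'|$ off $D$, and hence everywhere by density. Thus $\delta'$ does not vanish. The local quotients $Q'/\delta'$ agree on overlaps, and they define $\tilde\lambda$. □

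Next we recall the Sard–Smale theorem and Smale's degree modulo 2.

**Proposition 2.3** (Smale [21]) *Let $W$ be a smooth Hilbert manifold and $\mathcal Y$ a separable Hilbert space. Both may be finite-dimensional.*

(a) *The critical values of a $C^2$ Fredholm map $W\to\mathcal Y$ of index at most $0$ form a negligible set. If the index is negative, the whole image is negligible.*

(b) *Let $(\tau,w)\mapsto H_\tau(w)$ be a $C^2$ map from $[0,1]\times W$ to $\mathcal Y$, with each $H_\tau$ Fredholm of index $0$. Let $O\subseteq\mathcal Y$ be open and connected, and suppose that the homotopy is proper over $O$, meaning that compact subsets of $O$ have compact preimages. Then the regular values of each $H_\tau$ in $O$ form an open dense subset of $O$, and they have finitely many preimages. The parity of the number of preimages depends neither on the regular value nor on $\tau$.*

These tools give an approximate Brouwer theorem for maps that are discontinuous through $\lambda$.

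**Proposition 2.4** *Let $C\subseteq\mathbb R^n$ be compact and convex, with nonempty interior $U$, and let $\lambda:U\to\mathbb R^k$ satisfy the assumptions of Proposition 2.2. Let $\psi$ be a continuous map from the closure of the graph of $\lambda$ into $C$. Then*

$$\inf_{s\in U}|s-\psi(s,\lambda(s))|=0.$$

*Proof* Fix $\eta>0$, and take $M,\pi,\tilde\lambda,D,Z$ from Proposition 2.2. By density of $M\setminus D$, the map $(\pi,\tilde\lambda)$ takes values in the domain of $\psi$. A smooth partition of unity gives a smooth map $\varphi:M\to C$ with $|\varphi-\psi\circ(\pi,\tilde\lambda)|<\eta$.

Choose a closed ball in $U$ with centre $s_0$ and radius $2r$. Choose $\kappa\in\,]0,1[$ with $\kappa\operatorname{diam}C<\eta$, and put

$$H_\tau(\xi):=\pi(\xi)-s_0-\tau(1-\kappa)(\varphi(\xi)-s_0).$$

Suppose that $H_\tau(\xi)=e$ with $|e|<\kappa r$, and let $t=\tau(1-\kappa)$. Then

$$\pi(\xi)=(1-t)\Big(s_0+\frac e{1-t}\Big)+t\varphi(\xi),\qquad 1-t\ge\kappa .$$

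So $C$ contains the ball of centre $\pi(\xi)$ and radius $\kappa r$. Hence $\pi(\xi)$ stays in a fixed compact subset of $U$. Since $\pi$ is proper, the homotopy is proper over $O=\{|e|<\kappa r\}$.

Any $e\in O$ with $s_0+e\notin Z$ is a regular value of $H_0$ with exactly one preimage. By Proposition 2.3, every regular value of $H_1$ in $O$ is attained. The set $H_1(D)$ is null, so we can choose such a value $e\notin H_1(D)$ with $|e|<\eta$.

Let $H_1(\xi)=e$ and $s=\pi(\xi)$. Then $\xi\notin D$, so $\tilde\lambda(\xi)=\lambda(s)$. Also $|s-\varphi(\xi)|\le|e|+\kappa\operatorname{diam}C<2\eta$. Therefore $|s-\psi(s,\lambda(s))|<3\eta$. □

## 3 The proof of Theorem 1.1

Fix $\varepsilon>0$. For $x\in X$, let $\lambda(x)$ be the list of the codes of the sets $L_i(x_{-i})$, which are nonempty by (v). Each of these sets meets the compact set $T_i(X_i)$, so $\lambda$ is bounded. Hence the closure $\Gamma$ of the graph of $\lambda$ is a compact subset of $X\times\prod_i\mathbb A_{d_i}$.

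For $\gamma=(x,(P_j,z_j)_{j\in I})\in\Gamma$, put

$$\Phi_i(\gamma):=\{y\in G_i(x_{-i}):\ P_iT_iy=z_i\}.$$

Then $\Phi_i(x,\lambda(x))=F_i(x_{-i})$.

*Step 1: each $\Phi_i$ is continuous on $\Gamma$.* The graph of $G_i$ is compact, so (v) passes to limits. That is, for every $\gamma\in\Gamma$ there is $v$ such that

$$P_iv=z_i,\qquad \{v':|v'-v|\le\rho\}\subseteq T_i(G_i(x_{-i})).\tag{3}$$

Thus $\Phi_i$ has nonempty convex values. It has compact graph, so it is upper semicontinuous.

To prove lower semicontinuity, let $\gamma^\ell\to\gamma$ in $\Gamma$ and $y\in\Phi_i(\gamma)$. By (iii) there are $y^\ell\in G_i(x^\ell_{-i})$ with $y^\ell\to y$. Put

$$e^\ell:=P_i^\ell T_iy^\ell-z_i^\ell .$$

Then $e^\ell\to0$ and $P_i^\ell e^\ell=e^\ell$. If $e^\ell=0$, then $y^\ell\in\Phi_i(\gamma^\ell)$. Otherwise, (3) gives $u^\ell\in G_i(x^\ell_{-i})$ with $P_i^\ell T_iu^\ell-z_i^\ell=-\rho\,e^\ell/|e^\ell|$, and then

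$$\frac{\rho\,y^\ell+|e^\ell|\,u^\ell}{\rho+|e^\ell|}\in\Phi_i(\gamma^\ell).$$

Since $X_i$ is bounded, the points of $\Phi_i(\gamma^\ell)$ so obtained converge to $y$.

*Step 2: approximate best replies of finite rank.* We use the standard approximate selection argument (compare [5]). By Step 1 and Berge's maximum theorem, the function

$$V_i(\gamma):=\max_{y\in\Phi_i(\gamma)}p_i(x_{-i},y)$$

is continuous on $\Gamma$. For $y\in X_i$, let $O_y$ be the set of those $\gamma\in\Gamma$ for which

$$\operatorname{dist}(y,\Phi_i(\gamma))<\frac\varepsilon2,\qquad p_i(x_{-i},y)>V_i(\gamma)-\frac\varepsilon2.\tag{4}$$

These sets are open and cover $\Gamma$. Choose a finite subcover $O_{y_1},\dots,O_{y_r}$ and a subordinate partition of unity $\chi_1,\dots,\chi_r$. Put

$$\psi_i:=\sum_{j=1}^r\chi_jy_j,\qquad C_i:=\operatorname{co}\{y_1,\dots,y_r\}\subseteq X_i .$$

For fixed $\gamma$, the points $y$ satisfying (4) form a convex set, by (ii) and the convexity of $\Phi_i(\gamma)$. Hence (4) holds with $y=\psi_i(\gamma)$.

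*Step 3: conclusion.* Let $C=\prod_iC_i$ and $\psi=(\psi_i)_i:\Gamma\to C$. By uniform continuity, there is $\eta\in\,]0,\varepsilon/2[$ such that $|p_i(x)-p_i(x_{-i},y)|<\varepsilon/2$ whenever $x\in X$, $y\in X_i$ and $\|x_i-y\|<\eta$.

We claim that some $x\in C$ satisfies

$$\|x_i-\psi_i(x,\lambda(x))\|<\eta\quad\text{for all } i\in I.\tag{5}$$

This is trivial if $C$ is a point. Otherwise, identify the affine hull of $C$ with $\mathbb R^n$. By (iv), the data of (1) are of class $\mathcal C_m$ on it. Proposition 2.1(b) then shows that Proposition 2.4 applies, and this proves the claim.

Apply (4) at $\gamma=(x,\lambda(x))$, where $\Phi_i(\gamma)=F_i(x_{-i})$. Together with (5), it gives

$$\operatorname{dist}(x_i,F_i(x_{-i}))<\varepsilon,\qquad p_i(x)>\max_{y\in F_i(x_{-i})}p_i(x_{-i},y)-\varepsilon$$

for every $i$. So $x$ is an $\varepsilon$-equilibrium. □

## 4 The proof of Theorem 1.2

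We may assume that $\Theta\neq\emptyset$ and $E\ne\{0\}$. We give $E$ its product Hilbert norm. By (iii), the gradients $\nabla_ip_i$ and $\nabla_ig_{ik}$ are bounded on bounded sets.

*Step 1: $\Theta$ is open.* Suppose that $\theta^0$ satisfies (A1) and (A2) with the constant $2\rho$. For $\theta$ near $\theta^0$, condition (A2) clearly holds with $\rho$. To obtain (A1), add to the point $u$ the image of $\omega_i-\omega_i^0$ under a fixed linear right inverse of $T_i$. The bound on $\nabla_ig_{ik}$ shows that the change in $g_{ik}$ is small, uniformly in $x_{-i}\in X_{-i}$. Thus every admissible parameter is the centre of an open ball on which (A1) and (A2) hold with a common $\rho$.

*Step 2: the resolved space of multistrategies.* Let $V\neq\{0\}$ be a finite-dimensional subspace of $E$ containing the vectors that represent the functionals in (ii). Let $S:E\to V$ be the orthogonal projection. The list of the codes of the sets $L_i(x_{-i})$ has the form $\lambda(Sx)$. By (A1) and (A2), $\lambda$ is defined and bounded on the bounded open set $U=S(\operatorname{int}X)\subseteq V$.

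Apply Propositions 2.1 and 2.2, and put

$$\widetilde X:=\{(\xi,x')\in M\times V^\perp:\ \pi(\xi)+x'\in\operatorname{int}X\},\qquad \Pi(\xi,x'):=\pi(\xi)+x',$$

$$\widetilde D:=\widetilde X\cap(D\times V^\perp).$$

The map $\Pi:\widetilde X\to\operatorname{int}X$ is smooth, proper and onto. It maps $\widetilde X\setminus\widetilde D$ diffeomorphically onto $\{x\in\operatorname{int}X:Sx\notin Z\}$, and it maps $\widetilde D$ onto the rest of $\operatorname{int}X$. The closed set $\widetilde D$ is covered by countably many smooth hypersurfaces of $\widetilde X$.

For $\zeta=(\xi,x')\in\widetilde X$, write $\tilde\lambda(\xi)=(P_i(\zeta),z_i(\zeta))_{i\in I}$. By density, each of these pairs belongs to $\mathbb A_{d_i}$. Off $\widetilde D$, it is the code of $L_i(x_{-i})$, where $x=\Pi(\zeta)$.

We claim that (A1) persists on all of $\widetilde X$. Precisely, if $\theta$ is admissible with constant $\rho$, $\zeta\in\widetilde X$ and $x=\Pi(\zeta)$, then there is $u_i\in X_i$ with

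$$P_i(\zeta)(T_iu_i-\omega_i)=z_i(\zeta),\qquad g_{ik}(x_{-i},u_i)\le b_{ik}-\rho\quad\text{for all }k.\tag{6}$$

Indeed, take $\zeta^\ell\to\zeta$ with $\zeta^\ell\notin\widetilde D$, and take points $u_i^\ell\in X_i$ given by (A1) at $x^\ell=\Pi(\zeta^\ell)$. We may assume that $u_i^\ell$ converges weakly to some $u_i\in X_i$. The equation in (6) passes to the limit. So does the inequality, because convexity gives

$$g_{ik}(x^\ell_{-i},u_i^\ell)\ge g_{ik}(x^\ell_{-i},u_i)+\langle\nabla_ig_{ik}(x^\ell_{-i},u_i),u_i^\ell-u_i\rangle\longrightarrow g_{ik}(x_{-i},u_i).$$

*Step 3: the optimality conditions as an equation.* We encode complementarity, as in [13], by the $C^2$ function $\phi(t)=\max\{t,0\}^3$. Let

$$W:=\widetilde X\times E\times\prod_i\mathbb R^{d_i}\times\prod_i\mathbb R^{q_i},$$

with points $(\zeta,y,w,t)$. Writing $x=\Pi(\zeta)$, $P_i=P_i(\zeta)$ and $z_i=z_i(\zeta)$, define $K:W\to Y$ by $K(\zeta,y,w,t)=(c_i,\omega_i,b_i)_i$, where

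$$c_i=-\nabla_ip_i(x_{-i},y_i)+\sum_k\phi(t_{ik})\nabla_ig_{ik}(x_{-i},y_i)+T_i^*P_iw_i,\tag{7}$$

$$\omega_i=T_iy_i-z_i-(\mathrm{Id}-P_i)w_i,\tag{8}$$

$$b_{ik}=g_{ik}(x_{-i},y_i)+\phi(-t_{ik}).\tag{9}$$

Fix $\zeta$ and an admissible $\theta$. Consider the problem of maximizing $p_i(x_{-i},y_i)+\langle c_i,y_i\rangle$ subject to

$$g_i(x_{-i},y_i)\le b_i,\qquad P_i(T_iy_i-\omega_i)=z_i.\tag{10}$$

Equations (7)–(9) are its Karush–Kuhn–Tucker conditions, with multipliers $\nu_{ik}=\phi(t_{ik})\geq 0$ and $\mu_i=P_iw_i\in\operatorname{range}P_i$. Conversely, a Karush–Kuhn–Tucker triple $(y_i,\mu_i,\nu_i)$ determines $w_i$ and $t_i$ continuously, by

$$w_i=\mu_i+(\mathrm{Id}-P_i)(T_iy_i-\omega_i),\qquad t_{ik}=\nu_{ik}^{1/3}-\big(b_{ik}-g_{ik}(x_{-i},y_i)\big)^{1/3}.$$

The set defined by (10) is nonempty, closed, bounded and convex, so the concave problem has a solution. By (6), every solution has multipliers. The triples are the saddle points of the Lagrangian, so they form a convex set. Consequently:

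(∗) *For fixed $\zeta\in\widetilde X$ and $\theta\in\Theta$, the set $\{(y,w,t):K(\zeta,y,w,t)=\theta\}$ is nonempty and connected. The same holds for the set of pairs $(w,t)$ associated with a fixed list $y$ of solutions.*

*Step 4: a proper Fredholm homotopy.* Fix an open ball $\Theta_0\subseteq\Theta$ on which (A1) and (A2) hold with a common $\rho$. Fix $\bar x$ such that $X$ contains the closed ball of centre $\bar x$ and radius $\rho$; such a point exists by (A1) and (A2). For $\tau\in[0,1]$, define $H_\tau:W\to E\times Y$ by

$$H_\tau(\zeta,y,w,t):=\big(\Pi(\zeta)-\tau y-(1-\tau)\bar x,\ K(\zeta,y,w,t)\big).$$

This homotopy is of class $C^2$. Put

$$\kappa_i:=\alpha_i+\sum_k\beta_{ik}\phi(t_{ik})\ge\alpha_i>0 .$$

A chart of $M$ identifies the tangent space of $\widetilde X$ with $E$, so that $D\Pi$ is the identity plus an operator of finite rank. The maps in (iii) are compact and differentiable, so their derivatives are compact operators. Hence $DH_\tau$ differs by a compact operator from the isomorphism

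$$(\dot x,\dot y,\dot w,\dot t)\mapsto\big(\dot x-\tau\dot y,\ (\kappa_i\dot y_i,\dot w_i,\dot t_i)_i\big).$$

So $H_\tau$ is Fredholm of index $0$. This computation does not use that the $P_i$ are projectors.

We now prove that the homotopy is proper over $O:=\{e\in E:\|e\|<\rho/2\}\times\Theta_0$. Suppose that

$$H_{\tau^\ell}(\zeta^\ell,y^\ell,w^\ell,t^\ell)=(e^\ell,\theta^\ell)\in O$$

converges in $O$. We omit the index $\ell$ in the formulas below.

By (9) and (A2), the ball of centre $y$ and radius $\rho$ lies in $X$. Hence the ball of radius $\rho/2$ about $x=e+\tau y+(1-\tau)\bar x$ lies in $X$ too.

Take $u_i$ as in (6). By (8), $P_iT_i(y_i-u_i)=0$. Multiply (7) by $y_i-u_i$, and use convexity and complementarity. This gives

$$\langle c_i+\nabla_ip_i(x_{-i},y_i),\,y_i-u_i\rangle\ \ge\ \sum_k\phi(t_{ik})\big(g_{ik}(x_{-i},y_i)-g_{ik}(x_{-i},u_i)\big)\ \ge\ \rho\sum_k\phi(t_{ik}).$$

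The left-hand side is bounded, so the numbers $\phi(t_{ik})$ are bounded. By (7) and the injectivity of $T_i^*$, the vectors $P_iw_i$ are bounded. By (8), so are the vectors $(\mathrm{Id}-P_i)w_i$.

Pass to a subsequence along which $\tau$, $\phi(t_{ik})$, $w_i$ and $P_iw_i$ converge, as well as the values at $(x_{-i},y_i)$ of the maps in (iii). Then (7) shows that $\kappa_iy_i$ converges in norm. Hence $y$ converges, and $x$ converges to a point of $\operatorname{int}X$. Since $\Pi$ is proper, $\zeta$ converges along a further subsequence. Finally, $\phi(-t_{ik})$ converges by (9), so $t$ converges. This proves properness.

*Step 5: the degree is odd.* Choose a regular value $(e,\theta)\in O$ of $H_0$ with $S(\bar x+e)\notin Z$. This is possible because both conditions define open dense subsets of $O$. The equation $\Pi(\zeta)=\bar x+e$ has exactly one solution. By (∗), the fibre $H_0^{-1}(e,\theta)$ is nonempty and connected. It is also finite, so it is a single point. By Proposition 2.3(b), every regular value of $H_1$ in $O$ has an odd number of preimages.

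Now put

$$\widehat H(\zeta,w,t):=K(\zeta,\Pi(\zeta),w,t).$$

The first component of $H_1$ is $\Pi(\zeta)-y$, and its derivative in $y$ is $-\mathrm{Id}$. Eliminating $y$ shows that $\widehat H$ is Fredholm of index $0$. It also shows that $\theta$ is a regular value of $\widehat H$ exactly when $(0,\theta)$ is a regular value of $H_1$, and that the two fibres correspond.

The ball $\Theta_0$ can be centred at any admissible parameter. Therefore $\widehat H$ is proper over $\Theta$, and *every regular value of $\widehat H$ in $\Theta$ has an odd number of preimages.*

*Step 6: existence.* Let $\Sigma$ consist of the critical values of $\widehat H$ in $\Theta$, together with the points of $\Theta$ of the form $\widehat H(\zeta,w,t)$ with $\zeta\in\widetilde D$. By properness, $\Sigma$ is closed in $\Theta$.

When $\zeta$ is restricted to a hypersurface of $\widetilde X$, the map $\widehat H$ has index $-1$. Countably many such hypersurfaces cover $\widetilde D$. So $\Sigma$ is negligible by Proposition 2.3(a).

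Let $\theta\in\Theta\setminus\Sigma$, let $\widehat H(\zeta,w,t)=\theta$, and put $x=\Pi(\zeta)$. Since $\zeta\notin\widetilde D$, the set defined by (10) is $F_i^\theta(x_{-i})$. By Step 3, $x_i$ is a best reply in this set for every $i$. So $x$ is an equilibrium of $\mathcal G(\theta)$. Step 5 guarantees at least one such preimage, which proves the existence statement.

*Step 7: counting the equilibria.* Let $\theta\in\Theta\setminus\Sigma$. By (A2), all equilibria lie in $\operatorname{int}X$.

An equilibrium $x$ with $Sx\notin Z$ determines a unique $\zeta$. By (∗), the associated pairs $(w,t)$ form a nonempty connected subset of a finite fibre, so there is exactly one. Thus these equilibria are in bijection with $\widehat H^{-1}(\theta)$, and their number is odd.

It remains to exclude equilibria $x$ with $Sx\in Z$. For each pair $(\delta_j,Q_j)$ of Proposition 2.1, define $\widehat H_j$ in the same way as $\widehat H$, but with $(P_i(\zeta),z_i(\zeta))_i$ replaced by $(Q_j/\delta_j)(S\Pi(\zeta))$. Its domain is the open set where the denominator does not vanish. As in Steps 4 and 5, $\widehat H_j$ is a $C^2$ Fredholm map of index $0$. As in Step 6, its values at points with $\zeta\in\widetilde D$ form a negligible set.

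Suppose that $x$ is an equilibrium of $\mathcal G(\theta)$ with $Sx\in Z$. Then $x=\Pi(\zeta)$ for some $\zeta\in\widetilde D$. By (A1), the Karush–Kuhn–Tucker conditions hold at $x$ with the true codes $\lambda(Sx)$. By Proposition 2.1(a), we get $\theta=\widehat H_j(\zeta,w,t)$ for some $j,w,t$. Hence such equilibria occur only for a negligible set of parameters. □

## 5 The proof of Theorem 1.3

Suppose that (DC) fails. By the Denjoy–Carleman theorem [20, Theorems 19.10 and 19.11], the class $\mathcal C_m$ contains a nonzero function $h$ on $\mathbb R$ with compact support. After a translation, the least point of the support is $0$. Put

$$f(s):=\int_0^s|h(r)|^2\,dr.$$

The ratios $m_{k+1}/m_k$ are bounded below by $m_1/m_0$, so $f\in\mathcal C_m$. Moreover, $f(s)=0$ for $s\le0$ and $f(s)>0$ for $s>0$.

Take $E_1=E_2=\mathbb R$ and $T_1=T_2=\mathrm{Id}$, and put

$$L_1(x_2)=f(x_2)\,\mathbb R,\qquad L_2(x_1)=\mathbb R,$$

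$$p_1(x)=-(x_1-2)^2,\qquad p_2(x)=-(x_1+x_2-1)^2.$$

Thus $L_1(x_2)=\mathbb R$ for $x_2>0$, and $L_1(x_2)=\{0\}$ for $x_2\le0$. The constraints of both games below are therefore lower semicontinuous.

For Theorem 1.1, take $X_i=[-3,3]$ and $G_i\equiv X_i$. Assumptions (i)–(v) hold. Suppose that $x$ is an $\varepsilon$-equilibrium with $\varepsilon<1/4$.

- If $x_2>0$, then $|x_1-2|\le\sqrt\varepsilon$. Player 2 can then obtain the utility $0$, so $|x_1+x_2-1|\le\sqrt\varepsilon$. This gives $x_2\le-1+2\sqrt\varepsilon<0$.
- If $x_2\le0$, then $|x_1|\le\varepsilon$. In the same way, $x_2\ge1-\varepsilon-\sqrt\varepsilon>0$.

Both cases are contradictory.

For Theorem 1.2, take $X_i=[-4,4]$ and the single inequality given by $g_i(x)=x_i^2$. All parameters with $|c_i|<1/2$, $|\omega_i|<1/2$ and $|b_i-9|<1$ are admissible, with $\rho=1/2$. Let $x$ be an equilibrium for one of them.

- If $x_2>0$, then $x_1=2+c_1/2$, and so $x_2=1-x_1+c_2/2<0$.
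- If $x_2\le0$, then $x_1=\omega_1$, and so $x_2=1-\omega_1+c_2/2>0$.

Hence there is no equilibrium on this nonempty open set of admissible parameters. □

## 6 Final remarks

(a) One cannot take $\varepsilon=0$ in Theorem 1.1, or $\Sigma=\emptyset$ in Theorem 1.2, even for polynomial data. In Sect. 5, take $f(s)=s$ and $p_2(x)=-(x_1+x_2-2)^2$, with $c=0$, $\omega=0$ and $b_i=9$. At an equilibrium, $x_2\neq0$ would force $x_1=2$ and then $x_2=0$. On the other hand, $x_2=0$ would force $x_1=0$ and then $x_2=2$.

(b) Each of the three groups of parameters in Theorem 1.2 is needed.

- The example in (a) remains without equilibria under small changes of $\omega$ and $b$.
- Take $f(s)=s$, keep the utilities of Sect. 5, and add the inequality $-x_2\le0$. Player 2 replies $0$ to any $x_1$ near $2$, and gives a positive reply to any $x_1$ near $0$. So there is no equilibrium for small $c$ and $\omega$.
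- Take $L_1(x_2)=\{v:x_2v=0\}$, $L_2(x_1)=\{x_1/2\}$ and $\omega=0$ in Sect. 5. The only feasible multistrategy is $(0,0)$, and there player 1 gains by deviating. This persists under small changes of $c$ and $b$.

(c) The radius in assumption (v) of Theorem 1.1 cannot be allowed to depend on $x_{-i}$. Let $G_1\equiv X_1=[-1,1]\times[0,1]$ and $T_1=\mathrm{Id}$, and let player 2 choose $s\in[-1,1]$ freely. Put

$$L_1(s)=\{v:\ s(v_2-sv_1)=0\},\qquad p_1=v_1,\qquad p_2=-(s+v_1-\tfrac12)^2 .$$

Every $L_1(s)$ meets $\operatorname{int}X_1$. The maximum of $v_1$ on $F_1(s)$ is $1$ for $s\ge0$ and $0$ for $s<0$. The argument of Sect. 5 shows that there is no $\varepsilon$-equilibrium for small $\varepsilon$.

(d) Theorem 1.1 also covers some inequalities that have no Slater point. Consider the constraint

$$\|A_i(x_{-i})T_iy\|\le|r_i(x_{-i})|,$$

where $A_i$ and $r_i$ are of class $\mathcal C_m$, and $r_i$ may vanish. Add to the strategy a vector $u$ in the closed unit ball, and rewrite the constraint as $A_i(x_{-i})T_iy=r_i(x_{-i})u$. Assumption (v) then holds as soon as all the sets $T_i(G_i(x_{-i}))$ contain a fixed ball about the origin. An $\varepsilon$-equilibrium of the enlarged game projects to one of the original game.

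(e) When every $F_i$ in Theorem 1.1 is upper and lower semicontinuous, cluster points of $\varepsilon$-equilibria as $\varepsilon\to0$ are equilibria. The case $d_i=0$ therefore recovers Debreu's theorem. Our results do not contain the theorem of Cubiotti and Yao [8], which gives exact equilibria on possibly unbounded sets when the feasible set is closed. They apply where that assumption and lower semicontinuity are both unavailable. We do not know whether Theorem 1.2 remains true when the coefficients depend analytically on infinitely many coordinates, as they may in Theorem 1.1.

## References

1. Bierstone, E., Milman, P.D.: Resolution of singularities in Denjoy–Carleman classes. Selecta Math. (N.S.) **10**, 1–28 (2004); arXiv:math/0108204
2. Borel, A., Haefliger, A.: La classe d'homologie fondamentale d'un espace analytique. Bull. Soc. Math. France **89**, 461–513 (1961)
3. Bottazzi, J.-M.: Existence of equilibria with incomplete markets: the case of smooth returns. J. Math. Econom. **24**, 59–72 (1995)
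4. Castellani, M., Giuli, M.: Existence of quasiequilibria in metric vector spaces. J. Math. Anal. Appl. **484**, 123751 (2020)
5. Cellina, A.: Approximation of set valued functions and fixed point theorems. Ann. Mat. Pura Appl. **82**, 17–24 (1969)
6. Cotrina, J., Hantoute, A., Svensson, A.: Coerciveness condition for quasi-equilibrium problems. arXiv:1901.09116 (2019)
7. Cubiotti, P.: Existence of Nash equilibria for generalized games without upper semicontinuity. Internat. J. Game Theory **26**, 267–273 (1997)
8. Cubiotti, P., Yao, J.-C.: Nash equilibria of generalized games in normed spaces without upper semicontinuity. J. Glob. Optim. **46**, 509–519 (2010)
9. Debreu, G.: A social equilibrium existence theorem. Proc. Nat. Acad. Sci. USA **38**, 886–893 (1952)
10. Decell, H.P.: An application of the Cayley–Hamilton theorem to generalized matrix inversion. SIAM Rev. **7**, 526–528 (1965)
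11. Dorsch, D., Jongen, H.Th., Shikhman, V.: On structure and computation of generalized Nash equilibria. SIAM J. Optim. **23**, 452–474 (2013)
12. Duffie, D., Shafer, W.: Equilibrium in incomplete markets I: a basic model of generic existence. J. Math. Econom. **14**, 285–300 (1985)
13. Garcia, C.B., Zangwill, W.I.: Pathways to Solutions, Fixed Points, and Equilibria. Prentice-Hall, Englewood Cliffs (1981)
14. Harsanyi, J.C.: Oddness of the number of equilibrium points: a new proof. Internat. J. Game Theory **2**, 235–250 (1973)
15. Hart, O.D.: On the optimality of equilibrium when the market structure is incomplete. J. Econom. Theory **11**, 418–443 (1975)
16. Hironaka, H.: Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II. Ann. Math. **79**, 109–326 (1964)
17. Husseini, S.Y., Lasry, J.-M., Magill, M.J.P.: Existence of equilibrium with incomplete markets. J. Math. Econom. **19**, 39–67 (1990)
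18. Jordan, P., Kamgarpour, M.: Nash equilibria in games with playerwise concave coupling constraints: existence and computation. arXiv:2509.14032 (2025)
19. Nie, J., Ranestad, K., Tang, X.: Algebraic degrees of generalized Nash equilibrium problems. arXiv:2208.00357 (2022)
20. Rudin, W.: Real and Complex Analysis, 3rd edn. McGraw-Hill, New York (1987)
21. Smale, S.: An infinite dimensional version of Sard's theorem. Amer. J. Math. **87**, 861–866 (1965)
22. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. **4**, 425–430 (1979)
23. Tian, G., Zhou, J.: The maximum theorem and the existence of Nash equilibrium of (generalized) games without lower semicontinuities. J. Math. Anal. Appl. **166**, 351–364 (1992)
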